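# VeilClip: Near-Optimal Geometry-Aware Clipping for Adaptive Gradient Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometry-aware clipping shapes the noise of private training to the directions that the gradients occupy. Those directions are private, change during training, and are expensive to store. We give an $(\varepsilon,\delta)$-differentially private mechanism, VeilClip, for $\varepsilon\le1$. It reads adaptively chosen vectors from the unit ball of $\mathbb R^d$ and releases every running sum. If all but $o$ of the vectors lie within distance $\rho$ of some subspace of dimension $r\ge1$, its error is
$$\tilde O\big(o+(r+\rho\sqrt d)/\varepsilon\big)$$
with high probability, in place of the usual $\tilde O(\sqrt d/\varepsilon)$. The mechanism is not given the subspace, $o$, $\rho$ or $r$. It needs no public data and no distributional assumption, and it uses $\tilde O(d/\varepsilon^2)$ memory and arithmetic operations per vector at every rank.

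For vectors in an ellipsoid of unknown orientation and any given shape with longest semi-axis one, we prove a lower bound that matches up to logarithmic factors. It holds when the stream is long enough and $\delta\le\varepsilon/(100\sqrt d)$. Under the same conditions, we obtain a one-pass method with batch size one and near-optimal excess risk for constrained, smooth, Lipschitz, convex generalized linear models. The main tool is an online covariance update that is stable on every input, so it can shape the noise without being released.

## 1 Introduction

Training with differential privacy (DP) [1] usually means clipping gradients and adding isotropic Gaussian noise [2]. The iterates of a gradient method depend on running sums of gradients, and each gradient depends on the iterates released before it. Tree aggregation [3, 4, 5] releases all of these sums with error $\tilde O(\sqrt d/\varepsilon)$ for gradients of norm at most one. It pays the factor $\sqrt d$ even when the gradients occupy only a few directions.

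Geometry-aware clipping aims to remove this waste. AdaCliP [6] rescales coordinates, and GeoClip, due to Gilani, Tasnim, Sankar and Kosut [7], clips to a general ellipsoid. They derive the transformation that optimizes their convergence bound for a known covariance, and then estimate the covariance from released gradients. Their work leaves three questions open. The first is how much of the benefit survives when the geometry is unknown. The second is cost, since the full method stores $d^2$ numbers and its rank-$r$ variant stores $rd$. The third, which they raise explicitly, is how adaptive clipping combines with noise that is correlated across steps.

Existing guarantees need additional help. A gradient subspace can be estimated from public data [8, 9]. In unconstrained optimization, noise outside the span of the gradients is harmless [10, 11], but that argument covers neither constrained problems nor the sums themselves. Private subspace estimation relies on general position or eigenvalue gaps [12, 13], or has an error that contains $\sqrt d$ [14]. For a single Gaussian mean, dimension-free error is possible with known covariance [15] and impossible in general with unknown covariance [16]. To our knowledge, no earlier mechanism improves on $\sqrt d$ for arbitrary streams near an unknown subspace.

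The closest work in technique is covariance-aware mean estimation [17, 18, 19]. We take from it the idea of drawing noise from a data-dependent covariance that is never released. Those estimators work offline, and their accuracy guarantees require at least $d$ independent, well-concentrated samples. We develop an online construction whose guarantees hold for every sequence.

Our contributions are as follows.

1. We introduce VeilClip, which replaces $\sqrt d$ in the error of tree aggregation by an effective rank of the stream (Theorem 1). The guarantee holds on every time interval, so the geometry may change over time.
2. We show that $\tilde O(d/\varepsilon^2)$ memory and time per gradient suffice. For constant $\varepsilon$ and polynomial rank, this is asymptotically less than the space needed to write down the subspace.
3. We prove that the error is optimal up to logarithmic factors for every normalized ellipsoid shape, for long enough streams and small $\delta$ (Theorem 2). The lower bound also covers offline algorithms with unlimited memory.
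4. We derive guarantees for smooth stochastic convex, online convex, and smooth nonconvex optimization with bounded gradients, all with batch size one (Theorem 3).

**Notation.** We write $\|x\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\|\cdot\|_F$ for the Frobenius norm. The number $[x]_a^b$ is $x$ clamped to $[a,b]$, and $\mathrm{Lap}(b)$ is a Laplace variable of scale $b$. The stream has length $T$. Throughout, $0<\varepsilon\le1$, $0<\delta\le1/2$, and
$$\Lambda=10\log(2dT/\delta),\qquad \beta=\frac{\varepsilon}{70\Lambda^3}.$$
The letter $c$ denotes positive absolute constants, and $\tilde O$ hides powers of $\Lambda$. Memory and time count real numbers and arithmetic operations.

## 2 General Framework

At step $t$, a mechanism receives $g_t\in\mathbb R^d$ with $\|g_t\|\le1$ and produces an output. The vector $g_t$ may depend on all earlier outputs. For an interval $I$ of steps, let $S_I=\sum_{t\in I}g_t$, and write $S_t=S_{[1,t]}$.

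We use privacy for adaptive streams [20]. An adversary chooses the vectors. At one step of its choice it submits two candidates, of which the mechanism receives either the first or the second. The mechanism is $(\varepsilon,\delta)$-DP if the two resulting laws $P,P'$ of the adversary's view satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for every event $A$, and likewise with $P,P'$ exchanged. This protects any training procedure in which $g_t$ is computed from the $t$-th record and the earlier outputs.

One number summarizes the geometry of a stream.

**Definition (Effective rank).** For an integer $k\ge1$, a sequence of vectors is *$k$-flat* if all but at most $k/\varepsilon$ of them lie within distance $k/\sqrt d$ of some subspace of dimension at most $k$. The *effective rank* $\kappa(I)$ is the smallest $k$ for which $(g_t)_{t\in I}$ is $k$-flat.

Flatness is preserved by increasing $k$ and by passing to a subsequence. We always have $\kappa(I)\le\lceil\sqrt d\rceil$. If all but $o$ vectors lie within $\rho$ of a subspace of dimension $r\ge1$, then
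$$\kappa(I)\le\big\lceil\max\{r,\ \rho\sqrt d,\ \varepsilon o\}\big\rceil .$$

**Theorem 1 (Private sums with unknown geometry).** *VeilClip (Algorithm 2) is $(\varepsilon,\delta)$-DP for adaptive streams in the unit ball. It uses $\tilde O(d/\varepsilon^2)$ memory and $\tilde O(d/\varepsilon^2)$ time per step. After step $t$ it outputs an estimate $\tilde S_t$, and its outputs so far determine an estimate $\tilde S_I$ for every interval $I\subseteq[1,t]$. For every adaptively chosen stream, with probability at least $1-\delta/T^2$, all intervals satisfy*
$$\|\tilde S_I-S_I\|\le c\,\Lambda^5\,\frac{\kappa(I)}{\varepsilon}.\tag{1}$$

The proof is in Appendix A.

To assess (1), suppose that the gradients lie in a centered ellipsoid of unknown orientation. Its *shape* is its list of semi-axes, normalized as $1=\sigma_1\ge\dots\ge\sigma_d\ge0$. With $\sigma_{d+1}=0$, define
$$\kappa(\sigma)=\min\{k\ge1:\ \sigma_{k+1}\le k/\sqrt d\}.$$
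Every stream in such an ellipsoid has effective rank at most $\kappa(\sigma)$.

**Theorem 2 (Lower bound for every shape).** *Let $\sigma$ be a shape, let $T\ge\kappa(\sigma)/\varepsilon$, and let $\delta\le\varepsilon/(100\sqrt d)$. Consider any algorithm that is $(\varepsilon,\delta)$-DP on datasets of $T$ vectors in the unit ball. It may know $\sigma$ and work offline.*

*(a) If it outputs an estimate $\hat S$ of $S_T$, then $\mathbb E\|\hat S-S_T\|\ge c\,\kappa(\sigma)/\varepsilon$ on some dataset contained in an ellipsoid of shape $\sigma$.*

*(b) If it outputs a point $\theta$ of the unit ball, then its expected excess risk for the loss $-\langle\theta,g\rangle$ is at least $c\,\kappa(\sigma)/(\varepsilon T)$ on i.i.d. samples from some distribution on an ellipsoid of shape $\sigma$.*

The proof, in Appendix B, is a fingerprinting argument [21]. Its hard instances are clustered around a common center, as in [22].

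**Remark 1.** Suppose that a GeoClip transformation $M$ satisfies $\|Mg_t\|\le1$ for all $t$. Let $\Gamma^2=\operatorname{Tr}(M^\top M)^{-1}$, which is the objective minimized in [7]. If $M$ is known, tree aggregation in the transformed basis has error $\tilde O(\Gamma/\varepsilon)$. If it is unknown, the bound $\sigma_{k+1}\le\Gamma/\sqrt k$ shows that the effective rank is at most $\lceil(\Gamma^2d)^{1/3}\rceil$.

For bounded $\Gamma$, VeilClip therefore has error $\tilde O(d^{1/3}/\varepsilon)$. This exponent is optimal. Take $k=\lfloor d^{1/3}\rfloor$, $\sigma_2=\dots=\sigma_k=k/\sqrt d$, and arbitrarily short remaining axes. This shape has bounded $\Gamma$ and $\kappa(\sigma)=k$.

## 3 Algorithm Overview

Algorithm 1 privately sums one block of gradients, given a guess $k$ for the effective rank. Algorithm 2 combines blocks and guesses.

> **Algorithm 1: Block$(k)$**
>
> 1. Set $\nu\gets10k/\sqrt d$ and draw a sketch $\Pi\in\mathbb R^{s\times d}$ (Appendix A.2).
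> 2. Set $K_0\gets\nu^2I_s$ and $H\gets0$. Draw $y\sim\mathcal N(0,\nu^2\beta^{-2}I_d)$.
> 3. For each gradient $g_t$ of the block, $t=1,\dots,n$:
>    - Score: $x_t\gets\Pi g_t$, $\ \ell_t\gets x_t^\top K_{t-1}^{-1}x_t$, $\ v_t\gets\log\ell_t$.
>    - Clip: $w_t\gets1-[v_t]_0^1$.
>    - Draw $\xi_t$ from the exponential distribution with mean $1/\Lambda$.
>    - Choose the step: $h_t\gets[v_t+\beta+\xi_t]_0^\beta+\beta[v_t]_0^1$, $\ a_t\gets(e^{h_t}-1)/\ell_t$.
>    - Update the geometry: $K_t\gets K_{t-1}+a_tx_tx_t^\top$, $\ H\gets H+h_t$.
>    - Accumulate: $y\gets y+(w_t+\sqrt{a_t}\,N_t/\beta)\,g_t$, where $N_t\sim\mathcal N(0,1)$.
> 4. Return $y$ if $H+\mathrm{Lap}(\sqrt d)\le9\Lambda\sqrt d$. Otherwise return $0$.
>
> If $x_t=0$, take $v_t=-\infty$ and $a_t=0$.

**Clipping and noise from a hidden matrix.** A gradient whose sketch lies in the ellipsoid $\{x:\|x\|_{K_{t-1}^{-1}}\le1\}$ enters the sum in full. A gradient outside it is downweighted, and it stretches the ellipsoid slightly in its own direction. Given $\Pi$ and the $\xi_t$, the final vector has the law
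$$y\sim\mathcal N\Big(\sum_tw_tg_t,\ \beta^{-2}C\Big),\qquad C=\nu^2I_d+\sum_ta_tg_tg_t^\top.\tag{2}$$
The matrix $C$ is never formed. Since $1+a_t\ell_t=e^{h_t}$, the matrix determinant lemma gives
$$H=\sum_th_t=\log\det(K_n/\nu^2).\tag{3}$$
Also $1-w_t\le h_t/\beta$. The total weight lost to clipping is thus controlled by a log-determinant, the potential used in online row sampling [23].

**Stability of the update.** Changing one gradient can change all later weights, so it is not obvious that (2) is private. The following lemma shows that these changes cannot accumulate.

**Lemma 1 (Stability on every input).** *Fix $\Pi$ and the $\xi_t$, and run Algorithm 1 on two inputs that differ in one position. Write $K=K_n$ and $u=\sum_tw_tx_t$ for the first run, and use primes for the second. Then*
$$\|K^{-1/2}(K'-K)K^{-1/2}\|_F\le5\beta,\qquad\|u-u'\|_{K^{-1}}\le9,\qquad|H-H'|\le4\beta\sqrt s.$$

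For large scores, the update is an online form of Tyler's iteration [24]. More generally, it is a Riemannian gradient step on the geodesically convex function $K\mapsto\log x^\top K^{-1}x$ [25]. Like a convex gradient step in Euclidean space [26], it does not expand perturbations. The additional fact we need is that a perturbation *shrinks* whenever it moves a clipping weight. This bounds the total movement of the weights independently of $n$.

**Sketching.** Only ranks up to about $\sqrt d$ can improve on isotropic noise. In that range, the random offsets $\xi_t$ ensure that only $\tilde O(\sqrt d/\varepsilon)$ gradients update the geometry. A sketch of dimension $s=\tilde O(\sqrt d/\varepsilon)$ preserves the span of every set of that size, so $K_t$ has $\tilde O(d/\varepsilon^2)$ entries. The test in line 4 withholds the output when the sketch may be too small.

**Running sums and unknown rank.** We use the dyadic intervals of tree aggregation and select $k$ by Lepski's rule [27].

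> **Algorithm 2: VeilClip**
>
> 1. Let $\mathcal K=\{1,2,4,\dots\}$, ending at the first power of two that is at least $\sqrt d$. Set $R_k=30k\Lambda/\beta$.
> 2. For each dyadic interval $J\subseteq[1,T]$ and each $k\in\mathcal K$, run an independent copy of Block$(k)$ on $(g_t)_{t\in J}$. Call its output $y_k$.
> 3. When $J$ ends, release $y_k$ for the smallest $k$ such that $\|y_k-y_{k'}\|\le2R_{k'}$ for all $k'\in\mathcal K$ with $k'\ge k$.
> 4. Define $\tilde S_I$ by adding the releases for the maximal dyadic subintervals of $I$ and projecting onto the ball of radius $|I|$. Output $\tilde S_t$ after step $t$.

## 4 Optimization Results

Because (1) holds for adaptive streams, VeilClip can replace tree aggregation in existing optimizers. The three reductions below follow [28], [5] and [29], respectively. Let $\mathcal E=c\Lambda^5\kappa([1,T])/\varepsilon\ge1$ be the bound in (1) for the vectors actually given to VeilClip.

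**Theorem 3 (Private optimization with unknown geometry).** *In each case below, the whole sequence of iterates is $(\varepsilon,\delta)$-DP.*

*(a) Stochastic convex optimization. Let $\Theta$ be compact and convex with diameter $D$. Let $f=\mathbb E_zf(\cdot;z)$ be convex, where each $f(\cdot;z)$ is $L$-smooth with gradient norm at most $G$ on $\Theta$. Put $B=G+LD$. Given i.i.d. records $z_t$ and $\theta_0=\theta_1\in\Theta$, use*
$$g_t=\frac{t\nabla f(\theta_t;z_t)-(t-1)\nabla f(\theta_{t-1};z_t)}{B},\qquad\theta_{t+1}=\frac{t\theta_t+p_t}{t+1},\qquad p_t\in\arg\min_{p\in\Theta}\langle\tilde S_t,p\rangle .$$
*Then*
$$\mathbb Ef(\theta_{T+1})-\min_\Theta f\le cBD\Big(\frac1{\sqrt T}+\frac{\mathbb E[\mathcal E]\log(2T)}{T}\Big).$$

*(b) Online convex optimization. Let $f_t$ be adaptively chosen convex losses on the same set $\Theta$, with subgradients $g_t\in\partial f_t(\theta_t)$ of norm at most one. Use $\theta_{t+1}=\operatorname{Proj}_\Theta(\theta_1-\eta\tilde S_t)$. With probability at least $1-\delta$, the regret is at most $D^2/(2\eta)+2\eta T\mathcal E$.*

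*(c) Nonconvex optimization. Let $f$ be $L$-smooth on $\mathbb R^d$. Let $g_t$ be an unbiased gradient at $\theta_t$ of norm at most one, computed from a fresh record. Use $\theta_{t+1}=\theta_1-\eta\tilde S_t$. Then*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|^2\le\frac{2(f(\theta_1)-\inf f)}{\eta T}+L\eta+3L^2\eta^2\,\mathbb E[\mathcal E^2].$$

The proof is in Appendix C.

**Remark 2.** Consider a generalized linear model $f(\theta;z)=\phi_z(\langle\theta,x_z\rangle)$ with convex $\phi_z$, $|\phi_z'|\le G$ and $|\phi_z''|\le L$. Suppose that the features lie in an unknown ellipsoid of shape $\sigma$. Each $g_t$ in part (a) is a feature vector times a scalar in $[-1,1]$, so the effective rank is at most $\kappa(\sigma)$. For constant $G,L,D$, the excess risk is
$$\tilde O\Big(\frac1{\sqrt T}+\frac{\kappa(\sigma)}{\varepsilon T}\Big).$$
The first term is the nonprivate minimax rate. The second matches Theorem 2(b) under the conditions of that theorem. Each step uses two gradients and one linear minimization over $\Theta$.

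**Remark 3.** Given an upper bound $k$ on the effective rank, tuning $\eta$ in part (b) gives regret $\tilde O(D\sqrt{kT/\varepsilon})$. The corresponding bound of [5] is the case $k=\sqrt d$. Part (c) is a counterpart of the convergence theorem in [7]. It includes the cost of learning the geometry, and clipping enters only through the term of order $\eta^2$.

## 5 Conclusions

For adaptive gradient streams in an ellipsoid of unknown orientation, the optimal error of private summation is $\kappa(\sigma)/\varepsilon$ up to logarithmic factors, under the conditions of Theorem 2. One mechanism attains this error for all shapes, and for constant $\varepsilon$ it runs in nearly linear time and memory. It does so by keeping the geometry hidden and updating it in a way that is stable on every input.

**Limitations.** The logarithmic factors are large, especially in the sketch size, and we report no experiments. The analysis assumes exact real arithmetic. We do not know whether the factor $\varepsilon^{-2}$ in time and memory is necessary. Theorem 2 is a worst-case statement for each shape, so particular distributions may allow smaller error. We do not claim that parts (b) and (c) of Theorem 3 are optimal.

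**Broader impact.** The guarantee covers the released outputs only. An implementation must protect $K_t$, the weights and the accumulators as it protects raw gradients.

## Appendix A: Proof of Theorem 1

We use $\beta\le\beta\Lambda\le1/70$ throughout. For fixed $\xi_t\ge0$, the step $h_t$ is a nondecreasing, 1-Lipschitz function of $v_t$ with values in $[0,2\beta]$. It is at least $\beta$ when $v_t\ge0$, and it has slope $\beta$ on $(0,1)$. In particular, $h_t=0$ implies $w_t=1$ and $a_t=0$.

### A.1 Proof of Lemma 1

Let the inputs differ at position $i$. We connect each run to the run in which step $i$ contributes nothing. For $\lambda\in[0,1]$, replace $h_i$ and $w_i$ by $\lambda h_i$ and $\lambda w_i$, and compute $a_i$ and all later steps by the usual rules. Steps with $x_t=0$ have no effect on $K$ or $u$ and can be ignored.

Since $K_t\succeq\nu^2I$, all quantities are Lipschitz in $\lambda$. They are therefore simultaneously differentiable at almost every $\lambda$. Fix such a value, write a dot for $d/d\lambda$, and define
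$$\Phi_t=\operatorname{Tr}\big(K_t^{-1}\dot K_tK_t^{-1}\dot K_t\big)=\|K_t^{-1/2}\dot K_tK_t^{-1/2}\|_F^2 .$$
Both $\Phi_t$ and the update rule are invariant under a fixed invertible change of coordinates. In coordinates where $K_{i-1}=I$ and $x_i$ is parallel to $e_1$, we have $K_i=\operatorname{diag}(e^{\lambda h_i},1,\dots,1)$. Hence $\Phi_i=h_i^2\le4\beta^2$.

Now let $t>i$. Choose coordinates in which, at the given $\lambda$, we have $K_{t-1}=I$ and $x_t=\sqrt{\ell_t}\,e_1$. Put $\Delta=\dot K_{t-1}$. Then $\dot v_t=-\Delta_{11}$, and $\dot h_t=\gamma_t\dot v_t$ for some $\gamma_t\in[0,1]$. Differentiating $a_t=(e^{h_t}-1)/\ell_t$ gives
$$\ell_t\dot a_t=e^{h_t}\dot h_t-(e^{h_t}-1)\dot v_t .$$
Thus $\dot K_t=\Delta+\ell_t\dot a_te_1e_1^\top$ agrees with $\Delta$ except in its $(1,1)$ entry, which equals $e^{h_t}(1-\gamma_t)\Delta_{11}$.

Since $K_t=\operatorname{diag}(e^{h_t},1,\dots,1)$, the matrix $K_t^{-1/2}\dot K_tK_t^{-1/2}$ is obtained from $\Delta$ by multiplying the $(1,1)$ entry by $1-\gamma_t$ and the rest of the first row and column by $e^{-h_t/2}$. Using $(1-\gamma_t)^2\le1-\gamma_t$, we get
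$$\Phi_t\le\Phi_{t-1}-\gamma_t\dot v_t^2 .$$
Summing over $t$ yields
$$\Phi_n+\sum_{t>i}\gamma_t\dot v_t^2\le4\beta^2.\tag{4}$$

Suppose that $t>i$ and $\dot w_t\ne0$. Differentiability of $w_t$ forces $0<v_t<1$. Then $\dot w_t=-\dot v_t$, $\gamma_t=\beta$, and $a_t\ge\beta/e$. By (4), the sum over these $t$ satisfies
$$\sum\frac{\dot w_t^2}{a_t}\le\frac{e}{\beta^2}\sum\gamma_t\dot v_t^2\le4e .$$
For every vector $q$, the Cauchy–Schwarz inequality gives
$$\Big\langle q,\sum_{t>i}\dot w_tx_t\Big\rangle^2\le4e\sum_ta_t\langle q,x_t\rangle^2\le4e\,q^\top K_nq .$$
Step $i$ itself contributes $w_ix_i$ to $\dot u$. Its norm is $w_i\|x_i\|_{K_n^{-1}}\le w_i\sqrt{\ell_i}\le1$, because $(1-[v]_0^1)e^{v/2}\le1$ for all $v$. Therefore
$$\|\dot u\|_{K_n^{-1}}\le1+2\sqrt e.\tag{5}$$

The paths for the two inputs meet at $\lambda=0$. Together they form a path of parameter length 2 between the two runs. By (4), $-2\beta K_n\preceq\dot K_n\preceq2\beta K_n$, so $e^{-4\beta}K\preceq K_n\preceq e^{4\beta}K$ along the whole path. Integrating (4) and (5) gives
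$$\|K^{-1/2}(K'-K)K^{-1/2}\|_F\le4\beta e^{4\beta}\le5\beta,\qquad\|u-u'\|_{K^{-1}}\le2(1+2\sqrt e)e^{2\beta}\le9 .$$
Finally, $|\frac{d}{d\lambda}\log\det K_n|\le\sqrt{s\Phi_n}\le2\beta\sqrt s$. By (3), this gives the last claim. ∎

### A.2 The sketch

We use the following published result. It combines [30, Theorem 3.1] with the restricted isometry bound in [31, Theorem 12.32].

**Fact 1.** *Let $\Pi$ pad a vector with zeros to a power of two $d'<2d$, flip its signs independently at random, apply the orthonormal Walsh–Hadamard transform, and keep $s\le d$ uniformly random coordinates, scaled by $\sqrt{d'/s}$. Let $0<\gamma\le1/2$, and suppose that*
$$s\ge c\log(p/\gamma)\big(\log^4(2d)+\log(1/\gamma)\big).$$
*Then, for any fixed set of $p$ vectors, with probability at least $1-\gamma$ every $x$ in the set satisfies $\big|\|\Pi x\|^2-\|x\|^2\big|\le\|x\|^2/4$. The map takes $O(d)$ memory and $O(d\log(2d))$ time to apply.*

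We apply Fact 1 with
$$m=\lceil50\Lambda\sqrt d/\beta\rceil,\qquad p=(9(T+1))^m,\qquad\gamma=e^{-\Lambda}.$$
This gives $s=O(m\Lambda^5)=O(\Lambda^9\sqrt d/\varepsilon)$. If the required $s$ is at least $d$, we take $\Pi=I$ and $s=d$. Thus $s\le d$ always.

Fix any $T+1$ vectors. There are at most $(T+1)^m$ subspaces spanned by at most $m$ of them. The unit sphere of each has a $1/4$-net of size at most $9^m$. The norm of a symmetric form is at most twice its largest absolute value on such a net. Hence, with probability at least $1-e^{-\Lambda}$,
$$\|\Pi g\|^2\ge\tfrac12\|g\|^2\quad\text{for all $g$ in all of these subspaces.}\tag{6}$$
Because (6) is uniform, it applies even to a subspace chosen using $\Pi$.

**Lemma 2 (Few updates).** *Fix an input and $\Pi$, and let $A$ be the number of steps with $h_t>0$. Then $A\le2H/\beta+\Lambda$ with probability at least $1-e^{-\Lambda}$.*

*Proof.* The score $v_t$ is determined before $\xi_t$ is drawn. We have $h_t>0$ exactly when $v_t+\beta+\xi_t>0$, and $h_t\ge\beta$ when this quantity is at least $\beta$. By memorylessness of the exponential law,
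$$\Pr(h_t\ge\beta\mid h_t>0,\ \text{past})\ge e^{-\beta\Lambda}\ge0.9 .$$
Since $0.1e+e^{-1}<1$, the conditional expectation of $\exp(\mathbf 1\{h_t>0\}-2h_t/\beta)$ given the past is at most one. Therefore $\mathbb E\exp(A-2H/\beta)\le1$, and Markov's inequality finishes the proof. ∎

### A.3 Privacy of one block

**Lemma 3.** *For every $k$ and every block length $n\le T$, Algorithm 1 is $(69\beta\Lambda,\,5e^{-\Lambda})$-DP.*

*Proof.* Fix two inputs that differ at position $i$. Together they contain at most $T+1$ vectors. Use the same $\Pi$ and $\xi_t$ in both runs. Except with probability $3e^{-\Lambda}$, property (6) holds and the conclusion of Lemma 2 holds for both runs. Condition on such a choice.

By Lemma 1, $|H-H'|\le4\beta\sqrt d$. If $\max\{H,H'\}>11\Lambda\sqrt d$, then both values exceed $10\Lambda\sqrt d$. Each run then returns $0$ except with probability $e^{-\Lambda}$, which settles this case.

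Otherwise, let $V$ be the span of $g_i$, $g_i'$, and all gradients that update the geometry in either run. By Lemma 2, these are at most $m$ vectors, so (6) holds on $V$.

We transfer Lemma 1 from the sketch to $\mathbb R^d$. With sums taken over the steps where $a_t>0$, the least-squares identity gives
$$\|g\|_{C^{-1}}^2=\min_b\Big\{\sum_t\frac{b_t^2}{a_t}+\frac1{\nu^2}\Big\|g-\sum_tb_tg_t\Big\|^2\Big\}.$$
The same identity holds for $K$, with $\Pi g$ and $x_t$ in place of $g$ and $g_t$. For $g\in V$, the residual $g-\sum_tb_tg_t$ lies in $V$, so (6) implies
$$\|g\|_{C^{-1}}^2\le2\|\Pi g\|_{K^{-1}}^2\qquad(g\in V).\tag{7}$$

Let $\mu,\mu'$ be the two means in (2). A step $t\ne i$ with $h_t=h_t'=0$ has weight one in both runs, so $\mu-\mu'\in V$. Its sketch is $u-u'$. By (7) and Lemma 1,
$$\|\mu-\mu'\|_{C^{-1}}\le9\sqrt2\le13 .$$

Let $P$ be the projector onto $V$ and let $F=C'-C$. Then $F=PFP$ and $\Pi F\Pi^\top=K'-K$. For symmetric $F$ and $0\preceq X\preceq Y$, we have $\operatorname{Tr}(XFXF)\le\operatorname{Tr}(YFYF)$. By (7), this applies with $X=PC^{-1}P$ and $Y=2P\Pi^\top K^{-1}\Pi P$. Hence
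$$\|C^{-1/2}FC^{-1/2}\|_F\le2\|K^{-1/2}(K'-K)K^{-1/2}\|_F\le10\beta .$$

After an affine change of variables, the two laws in (2) are therefore $\mathcal N(0,I)$ and $\mathcal N(q,I+\Delta)$, where $\|q\|$ and $\|\Delta\|_F$ are at most $\alpha=13\beta<1/2$. At the point $q+(I+\Delta)^{1/2}N$, with $N\sim\mathcal N(0,I)$, the log-likelihood ratio of the second law to the first is
$$\tfrac12\|q\|^2+\tfrac12\big(\operatorname{Tr}\Delta-\log\det(I+\Delta)\big)+q^\top(I+\Delta)^{1/2}N+\tfrac12\big(N^\top\Delta N-\operatorname{Tr}\Delta\big).$$
The first two terms sum to at most $\alpha^2$. The third is at most $\alpha\sqrt{3\Lambda}$, except with probability $e^{-\Lambda}$. For the fourth, the standard bound for Gaussian quadratic forms [32, Section 2.4] gives
$$N^\top\Delta N-\operatorname{Tr}\Delta\le2\|\Delta\|_F\sqrt\Lambda+2\|\Delta\|_{\rm op}\Lambda,$$
except with probability $e^{-\Lambda}$. So the log-likelihood ratio is at most $5\alpha\Lambda=65\beta\Lambda$, except with probability $2e^{-\Lambda}$.

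The independent Laplace test adds at most $4\beta$ to the privacy loss. The argument is symmetric in the two inputs. Adding the probability $3e^{-\Lambda}$ excluded at the start proves the lemma. ∎

### A.4 Accuracy of one block

**Lemma 4.** *Let $k\in\mathcal K$, and fix a $k$-flat block of at most $T$ vectors in the unit ball. With probability at least $1-4Te^{-\Lambda}$, the output of Block$(k)$ is within $R_k$ of $\sum_tg_t$.*

*Proof.* Let $V$ be the subspace given by flatness. Call step $t$ *regular* if $g_t$ is within $k/\sqrt d=\nu/10$ of $V$. Except with probability $(T+1)e^{-\Lambda}$, all $\xi_t\le1$, and $\Pi$ at most doubles the squared norm of each $g_t$ and of its component orthogonal to $V$. Assume this event.

If $h_t>0$, then $\ell_t\ge e^{-1-\beta}$. Consequently $a_t\le3h_t$ at every step.

Let $H_{\rm reg}$ be the sum of $h_t$ over regular steps. Let $K_t^{\rm reg}$ be $\nu^2I$ plus the regular updates up to step $t$. Since $K_{t-1}^{\rm reg}\preceq K_{t-1}$, a regular step increases $\log\det K_t^{\rm reg}$ by at least $\log(1+a_t\ell_t)=h_t$. Thus
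$$H_{\rm reg}\le\log\det(K_n^{\rm reg}/\nu^2).$$

The sum of the regular updates has trace at most $6H_{\rm reg}$. Its trace on the orthogonal complement of $\Pi V$ is at most $0.06\,\nu^2H_{\rm reg}$. Apply Hadamard's determinant inequality in an orthonormal basis adapted to $\Pi V$. Using concavity of the logarithm on $\Pi V$, and $\log(1+x)\le x$ on its complement, we obtain
$$H_{\rm reg}\le k\log\Big(1+\frac{6H_{\rm reg}}{k\nu^2}\Big)+0.06H_{\rm reg}.$$
With $q=H_{\rm reg}/k$, this gives
$$0.94q\le\log(1+q/2)+\log(1+12/\nu^2)\le q/2+\Lambda,$$
where we used $12/\nu^2\le d$. Hence $H_{\rm reg}\le3k\Lambda$. The other steps number at most $k/\varepsilon$ and contribute at most $2\beta$ each. Therefore
$$H\le4k\Lambda .$$
Since $k\le2\sqrt d$, the test in line 4 passes except with probability $e^{-\Lambda}$.

The clipping error is at most $\sum_t(1-w_t)\le H/\beta\le4k\Lambda/\beta$. Also
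$$\operatorname{Tr}C\le d\nu^2+3H\le112k^2\Lambda .$$
By Gaussian concentration, except with probability $e^{-\Lambda}$, the noise in (2) has norm at most $\beta^{-1}(1+\sqrt{2\Lambda})\sqrt{\operatorname{Tr}C}\le26k\Lambda/\beta$. The two errors sum to at most $R_k$. ∎

### A.5 Completing the proof

A copy of Algorithm 1 releases nothing until its interval ends. Its input is therefore independent of its own randomness, even for an adaptive stream. We may analyze it as if it were run on a fixed input at the end of the interval.

**Privacy.** The adversary's view has the same law in both cases until it submits its two candidates. Condition on that view. The chosen step belongs to at most $\Lambda$ dyadic intervals, each with at most $\Lambda$ copies. Given the preceding outputs, those copies receive neighboring inputs, and all other copies receive identical inputs. Lemma 3 and adaptive composition give privacy parameters
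$$69\beta\Lambda^3\le\varepsilon\qquad\text{and}\qquad5\Lambda^2e^{-\Lambda}\le\delta .$$
Selection, summation and projection are post-processing.

**Accuracy.** There are at most $2T\Lambda$ copies. By Lemma 4, except with probability $8T^2\Lambda e^{-\Lambda}\le\delta/T^2$, every copy with $k\ge\kappa(J)$ is within $R_k$ of $S_J$.

On this event, let $k^*$ be the smallest element of $\mathcal K$ that is at least $\kappa(J)$. Then $k^*\le2\kappa(J)$, and $k^*$ satisfies the selection condition. The selected $k$ is therefore at most $k^*$, and
$$\|y_k-S_J\|\le\|y_k-y_{k^*}\|+R_{k^*}\le3R_{k^*}\le180\,\kappa(J)\Lambda/\beta .$$
An interval $I$ has at most $2\Lambda$ maximal dyadic subintervals $J$, and each has $\kappa(J)\le\kappa(I)$. The projection does not increase the error, because $\|S_I\|\le|I|$. This proves (1).

**Resources.** At most $\Lambda^2$ copies are active at any time. Each stores $y$, $\Pi$ and $K_t^{-1}$, and updates the inverse by the Sherman–Morrison formula. A copy thus needs $O(d+s^2)$ memory and $O(d\log(2d)+s^2)$ time per step. Selection and the running sum need a further $\tilde O(d)$. Since $s^2=\tilde O(d/\varepsilon^2)$, the theorem follows. ∎

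## Appendix B: Proof of Theorem 2

Put $k=\kappa(\sigma)$. The datasets consist of copies of $q\le k$ vectors $u_1,\dots,u_q$, padded with zeros.

- For part (a), each $u_j$ occurs $\lfloor1/\varepsilon\rfloor$ times.
- For part (b), each record independently equals $u_j$ with probability $1/(\varepsilon T)$, for each $j$.

Both constructions are valid because $q\le\varepsilon T$. In both, the number $Z_j$ of copies of $u_j$ satisfies $\mathbb EZ_j\le1/\varepsilon$ and $\mathbb Ee^{2\varepsilon Z_j}\le e^7$. Given the positions of these copies, replacing $u_j$ is covered by group privacy with parameters $(\varepsilon Z_j,\ Z_je^{\varepsilon Z_j}\delta)$.

Let $\bar u=\sum_ju_j$. We show that, for every private output $\theta$ in the unit ball, some vectors $u_j$ in an ellipsoid of shape $\sigma$ satisfy
$$\|\bar u\|-\mathbb E\langle\theta,\bar u\rangle\ge ck.\tag{8}$$
The excess risk in part (b) is the left side divided by $\varepsilon T$. For part (a), take $\theta=\hat S/\|\hat S\|$, or $\theta=0$ if $\hat S=0$. Then $2\|\hat S-S_T\|\ge\|S_T\|-\langle\theta,S_T\rangle$ and $S_T=\lfloor1/\varepsilon\rfloor\bar u$. So (8) implies both parts.

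**Large $k$.** Let $c_1=e^{-7}/40$, and suppose that $k$ exceeds a sufficiently large absolute constant. Set
$$\tau=(k-1)/\sqrt d,\qquad q=\lfloor c_1(k-1)\rfloor .$$
By minimality of $k$, we have $\tau<\sigma_k\le1$. In particular, $\sqrt d>k-1$.

Draw $\mu,\zeta_1,\dots,\zeta_q$ independently from $\mathcal N(0,I_d/d)$. Put $b_j=\mu+\tau\zeta_j$, and let $u_j$ be the projection of $b_j/4$ onto the unit ball. The Gaussian vector $\mu-\tau^{-1}\sum_j\zeta_j$ is uncorrelated with every $b_j$, so it is independent of $\theta$. Hence
$$\mathbb E\langle\theta,\mu\rangle=\frac1\tau\sum_j\mathbb E\langle\theta,\zeta_j\rangle.\tag{9}$$

Let $\theta'$ be the output when $\zeta_j$ is resampled. Then $\zeta_j$ is independent of $(\theta',Z_j)$. Apply group privacy to the function $\langle\cdot,\zeta_j\rangle_+$, which takes values in $[0,\|\zeta_j\|]$. This gives
$$\mathbb E\langle\theta,\zeta_j\rangle\le\mathbb E\big[e^{\varepsilon Z_j}\langle\theta',\zeta_j\rangle_+\big]+\delta\,\mathbb E\big[Z_je^{\varepsilon Z_j}\big]\,\mathbb E\|\zeta_j\|\le e^7\Big(\frac1{\sqrt d}+\frac\delta\varepsilon\Big)\le\frac{2e^7}{\sqrt d}.$$
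Together with (9), it follows that $\mathbb E\langle\theta,b_j\rangle\le2e^7(c_1+d^{-1/2})\le0.1$.

Let $\bar b=\sum_jb_j$ and $Y=\|\bar b\|-\langle\theta,\bar b\rangle$. By Jensen's inequality, $\mathbb E\|\bar b\|\ge q\,\mathbb E\|\mu\|\ge0.9q$. Thus $\mathbb EY\ge0.8q$.

Let $\mathcal G$ be the event that $\mu$ and all $\zeta_j$ have norm at most 2. It fails with probability at most $(q+1)e^{-d/2}$. We have $0\le Y\le2\|\bar b\|$ and $\mathbb E\|\bar b\|^2\le2q^2$. By Cauchy–Schwarz, the complement of $\mathcal G$ contributes at most $0.3q$ to $\mathbb EY$. Hence some realization of the vectors in $\mathcal G$ gives $Y$ a conditional expectation of at least $q/2$.

For this realization, orient the ellipsoid so that its first axis is parallel to $\mu$ and its first $k$ axes span a space containing every $\zeta_j$. This is possible because $q+1\le k$. The ellipsoid contains $\mu/2$ and each $\tau\zeta_j/2$, so it contains their midpoint $b_j/4$. Thus $u_j=b_j/4$, and the left side of (8) is at least $q/8$.

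**Bounded $k$.** Take $q=1$ and $u_1=\pm e_1$ with a uniformly random sign. With probability at least $1/2$, we have $Z_1\le2/\varepsilon$. In that case, the outputs for the two signs are $(2,0.15)$-indistinguishable, so their total variation distance is at most $1-0.85e^{-2}<0.9$. Therefore $\mathbb E\langle\theta,u_1\rangle\le0.95$. For one of the two signs, the left side of (8) is at least $0.05$. ∎

## Appendix C: Proof of Theorem 3

In each part, $g_t$ depends only on the $t$-th record and the earlier outputs. Privacy follows from Theorem 1 once $\|g_t\|\le1$, which is assumed in (b) and (c) and checked below for (a).

We always have $\|\tilde S_t-S_t\|\le2T$, and (1) fails with probability at most $\delta/T^2$. Since $\mathcal E\ge1$,
$$\mathbb E\|\tilde S_t-S_t\|\le2\,\mathbb E[\mathcal E],\qquad\mathbb E\|\tilde S_t-S_t\|^2\le3\,\mathbb E[\mathcal E^2].\tag{10}$$

**Part (a).** Since $\|\theta_t-\theta_{t-1}\|\le D/t$, we have $\|g_t\|\le(G+LD)/B=1$. The process $BS_t-t\nabla f(\theta_t)$ is a martingale with second moment at most $tB^2$. By (10), the error $e_t=B\tilde S_t/t-\nabla f(\theta_t)$ satisfies
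$$\mathbb E\|e_t\|\le B\big(t^{-1/2}+2\,\mathbb E[\mathcal E]/t\big).$$
Let $F_t=f(\theta_t)-\min_\Theta f$. Convexity and the choice of $p_t$ give $\langle\nabla f(\theta_t),p_t-\theta_t\rangle\le-F_t+D\|e_t\|$. By smoothness,
$$(t+1)F_{t+1}\le tF_t+D\|e_t\|+\frac{LD^2}{2(t+1)} .$$
Summing over $t\le T$, using $F_1\le GD$, and taking expectations proves the claim.

**Part (b).** The points $\hat\theta_t=\operatorname{Proj}_\Theta(\theta_1-\eta S_{t-1})$ are the iterates of follow-the-regularized-leader on the linear losses $g_t$. For every sequence in the unit ball and every $\theta\in\Theta$, they satisfy [33]
$$\sum_t\langle g_t,\hat\theta_t-\theta\rangle\le\frac{D^2}{2\eta}+\eta T .$$
When (1) holds, $\|\theta_t-\hat\theta_t\|\le\eta\mathcal E$. By convexity, the regret is at most $D^2/(2\eta)+\eta T(1+\mathcal E)$.

**Part (c).** Let $\hat\theta_t=\theta_1-\eta S_{t-1}$, so that $\hat\theta_{t+1}=\hat\theta_t-\eta g_t$. By smoothness and unbiasedness,
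$$\mathbb Ef(\hat\theta_{t+1})\le\mathbb Ef(\hat\theta_t)-\eta\,\mathbb E\langle\nabla f(\hat\theta_t),\nabla f(\theta_t)\rangle+\frac{L\eta^2}{2}.$$
Moreover,
$$2\langle\nabla f(\hat\theta_t),\nabla f(\theta_t)\rangle\ge\|\nabla f(\theta_t)\|^2-L^2\eta^2\|\tilde S_{t-1}-S_{t-1}\|^2 .$$
Substituting this inequality, summing over $t$, and applying (10) proves the claim. ∎
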